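# A golden-ratio smoothness threshold for estimating conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato (2009) derived the limit law of the weighted Nadaraya-Watson estimator of the conditional expected shortfall at a design point. His theorem imposes smoothness in the covariate at a single threshold, the unknown conditional value-at-risk $q$ at that point. We determine how far this smoothness can be relaxed. Let the covariate be scalar and the point interior. Suppose that $\mathrm E[(Y-q)_+|X=x]$ is twice continuously differentiable, that $\mathrm P(Y>q|X=x)$ is Hölder at the point with exponent $\gamma\in(0,1]$, and that standard density, moment and α-mixing conditions hold. The minimax rate is then $n^{-2/5}+n^{-2\gamma(\gamma+1)/(2\gamma+1)^2}$. Some estimator has Kato's limit law, for a bandwidth proportional to $n^{-1/5}$, under every such process if and only if $\gamma>(\sqrt5-1)/2$. A two-bandwidth estimator gives the upper bounds. We also find the exact order to which honest confidence intervals can adapt between two given values of $\gamma$.

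**Keywords:** α-mixing; conditional expected shortfall; honest confidence interval; minimax lower bound; weighted Nadaraya-Watson estimation.

**JEL classification numbers:** C13, C14, C22.

## 1 Introduction

This paper asks how much smoothness is needed before the conditional value-at-risk (VaR) can be treated as known in estimating the conditional expected shortfall (CES). Without covariates, very little is needed. Zwingmann and Holzmann (2016) showed that the sample expected shortfall keeps its usual limit law even when the sample quantile converges slowly. We show that the conditional problem is different.

Kernel estimators of the CES were studied by Scaillet (2005), Cai and Wang (2008) and Kato (2009). Kato used the weighted Nadaraya-Watson (WNW) weights of Hall et al. (1999). He showed that his estimator is asymptotically equivalent to an infeasible kernel regression of $q+(Y-q)_+/p$ on $X$, where $p$ is the tail probability and $q$ is the conditional VaR at the design point. His differentiability assumptions concern this one threshold only: $\mathrm E[YI(Y\ge q)|X=x]$ and $\mathrm P(Y>q|X=x)$ each have two continuous derivatives. His asymptotic bias involves just one combination of them, the stop-loss function $\mathrm E[(Y-q)_+|X=x]$.

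Linton and Xiao (2013) and Olma (2021) studied two-step estimators based on a Neyman-orthogonal moment. Olma allowed separate bandwidths in the two steps, assuming that the CES curve is twice continuously differentiable and that the quantile curve has a Lipschitz derivative. Lower bounds for pointwise estimation with rough nuisance functions are known for variance functions (Wang et al., 2008) and treatment effects (Kennedy et al., 2024). In those models the target curve is smooth. In Kato's model the nuisance is a single number, and it determines which function is smooth. To our knowledge, the minimax rate for such a model has not been found.

Our aim is to keep the smoothness of the stop-loss function and to find the Hölder exponent $\gamma$ required of the exceedance probability. The VaR can be estimated at the rate $n^{-\gamma/(2\gamma+1)}$. Orthogonality suggests that only the square of this rate matters, so that $\gamma>1/3$ should suffice. Under the conditions of Section 3, the correct threshold turns out to be
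$$\gamma_*=(\sqrt5-1)/2=0.618\ldots$$
Above it, one estimator has Kato's limit law for every $\gamma$. At or below it, every estimator fails to have that law under some fixed i.i.d. process. We also obtain the minimax rate for all $\gamma\in(0,1]$.

Two further results accompany these. The original WNW estimator can miss the rate $n^{-2/5}$ for every $\gamma<1$, whatever deterministic bandwidth is used. For confidence intervals, in contrast with the negative result of Low (1997) for pointwise linear functionals, some adaptation to $\gamma$ is possible, and we determine its exact order.

Section 2 defines the estimator. Section 3 states the main theorems. Section 4 treats single-bandwidth estimators, and Section 5 treats confidence intervals. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 The CES and the benchmark limit law

Let $Y$ be a loss and $X$ a real covariate with density $g$. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. Fix $p\in(0,1)$, take the design point to be $0$, and let $q$ be the $(1-p)$-quantile of $F(\cdot|0)$. Put
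$$\pi(x)=\mathrm E[(Y-q)_+|X=x],\qquad v(x)=\mathrm{var}\{(Y-q)_+|X=x\}.$$
The threshold $q$ does not vary with $x$. The CES at the design point is
$$m=\mathrm E[Y|Y\ge q,X=0]=q+\pi(0)/p.$$

Let $K$ be a kernel and $\mu_j(K)=\int u^jK(u)\,du$. For $h=c_0n^{-1/5}$ with $c_0>0$, Theorem 1 of Kato (2009) states that, under his conditions, his estimator $T_n$ satisfies
$$(nh)^{1/2}\Big\{T_n-m-\frac{h^2\mu_2(K)\pi''(0)}{2p}\Big\}\xrightarrow{d}N\Big\{0,\frac{\mu_0(K^2)v(0)}{p^2g(0)}\Big\}.\tag{1}$$
We use (1) as a benchmark. Our proofs do not depend on that theorem.

### 2.2 Two-bandwidth estimator

Given observations $(Y_t,X_t)$, $t=1,\dots,n$, put $K_t=K(X_t/h)$ and $U_t=(X_t/h)K_t$. Let $p_1,\dots,p_n>0$ maximize $\sum\log p_t$ subject to $\sum p_t=1$ and $\sum p_tU_t=0$. The WNW weights $w_t=p_tK_t/\sum_jp_jK_j$ satisfy
$$w_t\ge0,\qquad\sum w_t=1,\qquad\sum w_tX_t=0.\tag{2}$$
When they are undefined, we use $w_t=1/n$. Define
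$$\widehat F_h(u)=\sum w_tI(Y_t\le u),\qquad \widehat q_h=\inf\{u:\widehat F_h(u)\ge1-p\},$$
$$\widehat M_h(u)=u+p^{-1}\sum w_t(Y_t-u)_+ .$$
The function $\widehat M_h$ is the criterion of Rockafellar and Uryasev (2000). It is convex, with right derivative $\{\widehat F_h(u)-(1-p)\}/p$, and $\widehat q_h$ minimizes it.

We evaluate it at a quantile computed with a smaller bandwidth $b$:
$$\widetilde m_{b,h}=\widehat M_h(\widehat q_b).$$
This is a WNW version, with a constant first step, of the orthogonal two-step construction in Linton and Xiao (2013) and Olma (2021). What matters here is the choice of $b$.

## 3 Sampling properties and lower bounds

Fix $\delta>2$, $\theta>(2\delta-2)/(\delta-2)$ and $L\ge L_0$. Here $L_0\ge2$ depends only on $(p,\delta)$ and is large enough to admit the examples of Appendix A.2. Put $N=[-1/L,1/L]$ and let $\gamma\in(0,1]$. We use the following conditions.

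**(C1)** $K$ is a bounded symmetric density supported in $[-1,1]$.

**(C2)** $\{(Y_t,X_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(j)\le Lj^{-\theta}$.

**(C3)** $\mathrm E[|Y|^\delta|X=x]\le L$ on $N$. For all $j\ge1$, the density of $(X_1,X_{1+j})$ and the function $\mathrm E[Y_1^2+Y_{1+j}^2|X_1=x,X_{1+j}=x']$ are at most $L$ on $N^2$.

**(C4)** $1/L\le g(x)\le L$ and $|g(x)-g(0)|\le L|x|$ on $N$.

**(C5)** $1/L\le f(y|x)\le L$ for $x\in N$ and $|y-q|\le1/L$.

**(C6)** $\pi$ is twice continuously differentiable with $|\pi''|\le L$ on $N$, and $v$ is continuous at $0$.

**(C7)** $|F(q|x)-F(q|0)|\le L|x|^\gamma$ on $N$.

We assume (C1) throughout, and write $\mathcal P(\gamma)$ for the class of processes satisfying (C2)-(C7). These classes decrease in $\gamma$.

Every process covered by Kato's theorem lies in $\mathcal P(1)$ for some $(\delta,\theta,L)$. In particular, he assumes $\sum j^a\alpha(j)^{1-2/\delta}<\infty$ for some $a>1-2/\delta$. Since $\alpha$ is nonincreasing, this gives (C2) with $\theta=(a+1)/(1-2/\delta)$. The main change is that (C7) replaces two derivatives of $F(q|\cdot)$.

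**Theorem 1.** *Let $h=c_0n^{-1/5}$ and $b=n^{-1/\sqrt5}$. If $\gamma>\gamma_*$, then $\widetilde m_{b,h}$ satisfies (1) under every process in $\mathcal P(\gamma)$.*

The pilot bandwidth does not depend on $\gamma$. For comparison, Olma (2021) requires a pilot bandwidth of larger order than $n^{-1/3}$ for the same $h$.

For $\gamma,\gamma'\in(0,1]$, define
$$\rho(\gamma,\gamma')=\frac12\Big\{1-\frac1{(2\gamma+1)(2\gamma'+1)}\Big\},\qquad \rho(\gamma)=\rho(\gamma,\gamma)=\frac{2\gamma(\gamma+1)}{(2\gamma+1)^2}.$$
The function $\rho(\gamma)$ is increasing, and $\rho(\gamma_*)=2/5$. We say that $V_n=O_p(a_n)$ uniformly over a class if $\lim_{D\to\infty}\limsup_n\sup_{\mathrm P}\mathrm P(|V_n|>Da_n)=0$.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $\epsilon_n=n^{-2/5}+n^{-\rho(\gamma)}$.*

*(a) If $b=n^{-1/(2\gamma+1)}$ and $h=\min\{n^{-1/5},b^{1/(2\gamma+1)}\}$, then $\widetilde m_{b,h}-m=O_p(\epsilon_n)$ uniformly over $\mathcal P(\gamma)$.*

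*(b) There is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_n\ \inf_{T_n}\ \sup_{\mathrm P\in\mathcal P(\gamma)}\mathrm P(|T_n-m|\ge c\epsilon_n)\ge1/4.$$

The exponent has a simple interpretation. Orthogonality holds at $x=0$, but $\widehat M_h$ averages over a window of width $h$, so its slope at $q$ can be of order $h^\gamma$. A quantile error of order $b^\gamma$ therefore costs $b^\gamma h^\gamma$. Balancing $b^\gamma$ against $(nb)^{-1/2}$, and then $b^\gamma h^\gamma$ against $(nh)^{-1/2}$, gives $\rho(\gamma)$. Part (b) shows that no correction can remove this product. The examples that give the term $n^{-\rho(\gamma)}$ have constant $\pi$, so further smoothness of $\pi$ would not remove it either.

Statement (1) concerns a fixed process, and a minimax bound does not rule out better behavior at each fixed process (Brown et al., 1997). The converse of Theorem 1 therefore needs a separate result.

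**Theorem 3.** *Let $\{T_n\}$ be any sequence of estimators.*

*(a) For each $\gamma\in(0,1]$ there are $c>0$ and a single i.i.d. process in $\mathcal P(\gamma)$, with uniform $X$, bounded $Y$ and infinitely differentiable $\pi$, such that*
$$\limsup_n\mathrm P(|T_n-m|\ge cn^{-\rho(\gamma)})\ge1/4.$$

*(b) If $\gamma\le\gamma_*$ and $h=c_0n^{-1/5}$, then (1) fails under some i.i.d. process in $\mathcal P(\gamma)$.*

Thus (1) is attainable throughout $\mathcal P(\gamma)$ if and only if $\gamma>\gamma_*$. At $\gamma=\gamma_*$ the rate $n^{-2/5}$ is attainable, but the limit law is not.

**Remark 1.** The lower bounds rely on smoothness being imposed at the single threshold $q$, as in Kato's theorem. Suppose instead that the bound on $\pi''$ holds with $q$ replaced by every $u\in[q,q+1/L]$. For $0<e\le1/L$, the function $G(x)=\int_q^{q+e}\{1-F(y|x)\}dy$ then satisfies $|G|\le e$ and $|G''|\le2L$, whence $|G'|\le Ce^{1/2}$ on $N$. By (C5),
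$$|F(q|x)-F(q|0)|\le C|x|e^{-1/2}+2Le.$$
Taking $e=|x|^{2/3}/L$ gives (C7) with $\gamma=2/3>\gamma_*$ and a larger constant. In that case Theorem 1 applies without assuming (C7).

## 4 Single-bandwidth estimators

We next show that a second set of weights is needed. Let $w_1,\dots,w_n$ be any nonnegative weights that sum to one and depend only on $X_1,\dots,X_n$. Let $\widehat q$ be the corresponding weighted lower $(1-p)$-quantile, and put
$$\widehat m=\frac{\sum w_tY_tI(Y_t\ge\widehat q)}{\sum w_tI(Y_t\ge\widehat q)}.$$
The WNW weights give Kato's estimator.

**Proposition 1.** *For each $\gamma\in(0,1]$ there are $c>0$ and an i.i.d. process in $\mathcal P(\gamma)$, with constant $\pi$, such that every such sequence of weights satisfies*
$$\liminf_n\mathrm P\big(\widehat m-m\le-cn^{-2\gamma/(4\gamma+1)}\big)\ge c.$$

For $\gamma<1$, the exponent $2\gamma/(4\gamma+1)$ is smaller than both $2/5$ and $\rho(\gamma)$. These estimators therefore miss the minimax rate by a power of $n$.

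## 5 Confidence intervals

Fix $\zeta\in(0,1/2)$. Intervals $I_n$ are *honest* over $\mathcal P(\gamma)$ if
$$\liminf_n\inf_{\mathrm P\in\mathcal P(\gamma)}\mathrm P(m\in I_n)\ge1-\zeta.$$
We ask how short they can be on a smoother class $\mathcal P(\gamma')$.

Take $b=n^{-1/(2\gamma+1)}$ and $h=\min\{n^{-1/5},b^{1/(2\gamma'+1)}\}$. As in Berger and Boos (1994), we take the worst case over a confidence set for the nuisance parameter. With $J=[\widehat q_b-Db^\gamma,\widehat q_b+Db^\gamma]$, let
$$\widehat I_n=\Big[\min_{u\in J}\widehat M_h(u)-D(nh)^{-1/2},\ \max_{u\in J}\widehat M_h(u)+D(nh)^{-1/2}\Big].$$

**Theorem 4.** *Let $0<\gamma\le\gamma'\le1$ and*
$$\ell_n=n^{-2/5}+n^{-2\gamma/(2\gamma+1)}+n^{-\rho(\gamma,\gamma')}.$$

*(a) For a sufficiently large $D$, depending only on $\zeta,p,K$ and the constants defining the classes, $\widehat I_n$ is honest over $\mathcal P(\gamma)$. Its length is $O_p(\ell_n)$ uniformly over $\mathcal P(\gamma')$.*

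*(b) There is $c>0$ such that all intervals $I_n$ that are honest over $\mathcal P(\gamma)$ satisfy*
$$\liminf_n\sup_{\mathrm P\in\mathcal P(\gamma')}\mathrm P(|I_n|\ge c\ell_n)\ge1/2-\zeta.$$

Adaptation is possible because the slope of $\widehat M_h$, which multiplies the quantile error, is observed. For example, an interval can have length $O_p(n^{-2/5})$ uniformly over $\mathcal P(1)$ while being honest over $\mathcal P(\gamma)$ if and only if $\gamma\ge1/3$. The exponent suggested by orthogonality is thus the right one for this question.

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the process within its class.

### A.1 Proofs of the upper bounds

We begin with three lemmas. Their order symbols are uniform over $\mathcal P(\gamma)$ and over the nonrandom functions $\xi$ that appear in them. All bandwidths satisfy $h\to0$ and $nh\to\infty$. The first lemma uses the usual covariance splitting; compare Masry and Fan (1997).

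**Lemma 1.** *Let $V_t=\xi(X_t,Y_t)$ with $|\xi(x,y)|\le C(1+|y|)I(|x|\le h)$. Then $\mathrm{var}(V_1)=O(h)$ and, uniformly over finite index sets $A$,*
$$\mathrm{var}\Big(\sum_{t\in A}V_t\Big)=|A|\{\mathrm{var}(V_1)+o(h)\}.$$

*Proof.* Conditions (C3) and (C4) give $\mathrm E|V_1|^a\le Ch$ for $1\le a\le\delta$, and $\mathrm E|V_1V_{1+j}|\le Ch^2$. Davydov's inequality (Fan and Yao, 2005, Section 2.6) states that
$$|\mathrm{cov}(V_1,V_{1+j})|\le C\alpha(j)^{1-2/\delta}(\mathrm E|V_1|^\delta)^{2/\delta}.$$
Put $\theta'=\theta(1-2/\delta)$, so that $\theta'>2-2/\delta>1$. Then
$$|\mathrm{cov}(V_1,V_{1+j})|\le C\min\{h^2,h^{2/\delta}j^{-\theta'}\}.$$
Splitting the sum over $j$ at $j_0=h^{-(2-2/\delta)/\theta'}$ bounds it by $Cj_0h^2=o(h)$. □

**Lemma 2.** *The WNW weights exist with probability tending to one, and $\sum w_tX_t^2=h^2\{\mu_2(K)+o_p(1)\}$. Let $\xi_t=\xi(X_t,Y_t)$, where $|\xi(x,y)|\le C(1+|y|)$ and $\mathrm E[\xi_t|X_t=x]=0$ for $x\in N$. Then*
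$$\sum w_t\xi_t=\frac1{nhg(0)}\sum K_t\xi_t+o_p\{(nh)^{-1/2}\}=O_p\{(nh)^{-1/2}\}.$$

*Proof.* Let $\bar K=\sup K$, so that $|U_t|\le\bar K$, and put $A_i=(nh)^{-1}\sum U_t^i$. By Lemma 1, (C1) and (C4),
$$A_1=o_p(1),\qquad A_2=g(0)\mu_2(K^2)+o_p(1).$$
For $|\lambda|\le1/(2\bar K)$,
$$\frac1{nh}\sum\frac{U_t}{1+\lambda U_t}=A_1-\lambda\cdot\frac1{nh}\sum\frac{U_t^2}{1+\lambda U_t},$$
and the factor multiplying $\lambda$ is at least $2A_2/3$. Hence, with probability tending to one, the left side has a zero $\widehat\lambda$ with $|\widehat\lambda|\le3|A_1|/(2A_2)=o_p(1)$.

The numbers $p_t=\{n(1+\widehat\lambda U_t)\}^{-1}$ satisfy both constraints and the Lagrange equations, so they solve the strictly concave maximization. Since $\max_t|np_t-1|=o_p(1)$, Lemma 1 gives, for the following sums of nonnegative terms,
$$h^{-1}\sum p_tK_t(X_t/h)^i=g(0)\mu_i(K)+o_p(1),\qquad i=0,2.$$
This proves the first assertion and controls the denominator of $w_t$.

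For the signed sum, put $S_j=(nh)^{-1}\sum_tU_t^jK_t\xi_t$. Each $S_j$ is centered, and Lemma 1 gives $\mathrm E|S_j|\le C\bar K^j(nh)^{-1/2}$ with $C$ independent of $j$. When $|\widehat\lambda|\le1/(2\bar K)$, the geometric series yields
$$\Big|h^{-1}\sum p_tK_t\xi_t-S_0\Big|\le2\bar K|\widehat\lambda|\sum_{j\ge1}(2\bar K)^{-j}|S_j|=o_p\{(nh)^{-1/2}\}.$$
Dividing by $h^{-1}\sum p_tK_t$ completes the proof. □

**Lemma 3.** *Put $\Delta_h=h^\gamma+(nh)^{-1/2}$, and let $d=d_n\to0$ be positive and nonrandom. Then*
$$\widehat M_h(q)-m=O_p\{h^2+(nh)^{-1/2}\},\tag{3}$$
$$\widehat q_h-q=O_p(\Delta_h),\tag{4}$$
$$\sup_{|u-q|\le d}|\widehat M_h(u)-\widehat M_h(q)|=O_p\{d(d+\Delta_h)\}.\tag{5}$$

*Proof.* By (C3), $|q|$ and $\sup_N\pi$ are bounded over the class. Put $e_t=(Y_t-q)_+-\pi(X_t)$. By (2),
$$p\{\widehat M_h(q)-m\}=\sum w_te_t+\sum w_t\{\pi(X_t)-\pi(0)-\pi'(0)X_t\}.\tag{6}$$
Lemma 2 and (C6) give (3).

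Now apply Lemma 2 to $\xi(x,y)=I(y\le q\pm d)-F(q\pm d|x)$, and use (C7). This gives
$$\widehat F_h(q\pm d)-(1-p)=\sum w_t\{F(q\pm d|X_t)-F(q|X_t)\}+O_p(\Delta_h),$$
where the bound on the remainder does not depend on the choice of $d$. By (C5), the sum has sign $\pm$ and absolute value between $d/L$ and $Ld$. Taking $d$ to be a large multiple of $\Delta_h$ proves (4).

Finally, by the formula for the derivative of $\widehat M_h$ and the monotonicity of $\widehat F_h$, the left side of (5) is at most $(d/p)\max_\pm|\widehat F_h(q\pm d)-(1-p)|$. This proves (5). □

Apply (4) with bandwidth $b$, and (5) with $d$ a large multiple of $\Delta_b$. We obtain, uniformly over $\mathcal P(\gamma)$,
$$\widetilde m_{b,h}-\widehat M_h(q)=O_p\{\Delta_b(\Delta_b+\Delta_h)\}.\tag{7}$$

*Proof of Theorem 1.* We have $(nb)^{-1/2}=n^{-\gamma_*/\sqrt5}$. Since $\gamma>\gamma_*$, it follows that
$$\Delta_b=O(n^{-\gamma_*/\sqrt5}),\qquad\Delta_b+\Delta_h=o(n^{-\gamma_*/5}).$$
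As $\gamma_*/\sqrt5+\gamma_*/5=2/5$, the right side of (7) is $o_p(n^{-2/5})$. By (C6) and Lemma 2, the last sum in (6) equals $h^2\mu_2(K)\pi''(0)/2+o_p(h^2)$. In view of Lemma 2, it remains to show that
$$(nh)^{-1/2}\sum K_te_t\xrightarrow{d}N(0,\sigma^2),\qquad\sigma^2=g(0)v(0)\mu_0(K^2).\tag{8}$$

For fixed $B>0$, let $e_t'=e_tI(|e_t|\le B)-\mathrm E[e_tI(|e_t|\le B)|X_t]$. By (C3), $\mathrm E[(e_t-e_t')^2|X_t=x]\le CB^{2-\delta}$ on $N$. Lemma 1 therefore gives
$$\limsup_n\mathrm E\Big[\Big\{(nh)^{-1/2}\sum K_t(e_t-e_t')\Big\}^2\Big]\le CB^{2-\delta}.$$
Put $\sigma_{n,B}^2=h^{-1}\mathrm E[(K_1e_1')^2]$. Since $h^{-1}\mathrm E[(K_1e_1)^2]\to\sigma^2$, we also have $\limsup_n|\sigma_{n,B}-\sigma|\le CB^{1-\delta/2}$.

Divide $\{1,\dots,n\}$ into alternating blocks of lengths $\lfloor n^{3/8}\rfloor$ and $\lfloor n^{1/3}\rfloor$. The short blocks and the remainder contain $o(n)$ indices. By Lemma 1, their contribution to $(nh)^{-1/2}\sum K_te_t'$ is $o_p(1)$.

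There are $k=O(n^{5/8})$ long blocks. By the Volkonskii-Rozanov inequality (Fan and Yao, 2005, Section 2.6), replacing their contributions by independent copies changes the characteristic function of their sum by at most $16k\alpha(\lfloor n^{1/3}\rfloor)$. This tends to zero because $\theta>2$.

The copies are centered and bounded by $CBn^{3/8-2/5}=o(1)$. By Lemma 1, their variances add up to $\sigma_{n,B}^2+o(1)$. Hence the characteristic function of $(nh)^{-1/2}\sum K_te_t'$ at $z$ is $\exp(-z^2\sigma_{n,B}^2/2)+o(1)$. Letting $n\to\infty$ and then $B\to\infty$ proves (8). □

*Proofs of Theorems 2(a) and 4(a).* The bandwidths in Theorem 2 are those of Section 5 with $\gamma'=\gamma$. In both cases $b\le h$, $b^\gamma=(nb)^{-1/2}$ and $h^{2\gamma'+1}\le b$. Thus
$$h^2\le(nh)^{-1/2},\qquad b^\gamma h^{\gamma'}\le(nh)^{-1/2}=\max\{n^{-2/5},n^{-\rho(\gamma,\gamma')}\}.\tag{9}$$
Theorem 2(a) follows from (3), (7) and (9).

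The interval $\widehat I_n$ contains $m$ whenever $q\in J$ and $|\widehat M_h(q)-m|\le D(nh)^{-1/2}$. By (3), (4) and (9), it is honest for large $D$.

To bound its length, note that $\sup_{u\in J}|u-q|=O_p(b^\gamma)$. Applying (5) to the class $\mathcal P(\gamma')$ gives, uniformly over that class,
$$|\widehat I_n|=O_p\{(nh)^{-1/2}+b^{2\gamma}+b^\gamma h^{\gamma'}\}=O_p(\ell_n).\qquad\square$$

### A.2 Proofs of the lower bounds

All our examples come from one family. Put $\kappa=\min(p,1-p)/4$. Fix a compactly supported $C^\infty$ density $f_0$ with $f_0=\kappa$ on $[-3,3]$ and $\int_0^\infty f_0=p$. Choose $C^\infty$ functions $\psi_1,\psi_2$, supported in $(-2,-1)\cup(1,2)$, such that $\int\psi_1=\int\psi_2=0$ and
$$\int_0^\infty\psi_1(y)\,dy=\int_0^\infty y\psi_2(y)\,dy=\kappa,\qquad\int_0^\infty y\psi_1(y)\,dy=\int_0^\infty\psi_2(y)\,dy=0.$$
This is possible because $1$ and $y$ are linearly independent on $(1,2)$, and the total masses can be adjusted on $(-2,-1)$. Fix $\varepsilon\in(0,1/2]$ with $\varepsilon(\|\psi_1\|_\infty+\|\psi_2\|_\infty)\le\kappa/2$.

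For continuous $s,r:[-1,1]\to[-\varepsilon,\varepsilon]$, let $\mathrm P_{s,r}$ be the i.i.d. process in which $X$ is uniform on $[-1,1]$ and
$$f(y|x)=f_0(y)+s(x)\psi_1(y)+r(x)\psi_2(y).$$
Put $m_*=p^{-1}\int_0^\infty yf_0(y)\,dy$. For $|u|\le1$, integration gives $1-F(u|x)=p-\kappa u+\kappa s(x)$ and
$$u+p^{-1}\mathrm E[(Y-u)_+|X=x]=m_*+\frac\kappa p\Big\{\frac{u^2}2-us(x)+r(x)\Big\}.\tag{10}$$
Consequently,
$$q=s(0),\qquad m=m_*+\frac\kappa p\Big\{r(0)-\frac{q^2}2\Big\},\qquad\pi(x)=\text{const}+\kappa\{r(x)-qs(x)\},\tag{11}$$
and $F(q|x)-F(q|0)=-\kappa\{s(x)-s(0)\}$.

For $L_0$ large, (C2)-(C5) hold throughout the family, and $v$ is continuous. To check membership in $\mathcal P(\gamma)$, it therefore suffices to control the second derivative of $r-qs$ and the Hölder constant of $s$ at $0$.

Let $\mathrm{TV}_n$ be the total variation distance between samples of size $n$ from $\mathrm P_{s,r}$ and $\mathrm P_{\tilde s,\tilde r}$. The two conditional densities are at least $\kappa/2$ wherever they differ. Bounding the Kullback-Leibler divergence of one observation by the $\chi^2$ divergence, and using Pinsker's inequality, we get
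$$\mathrm{TV}_n^2\le Cn\int_{-1}^1\{(s-\tilde s)^2+(r-\tilde r)^2\}\,dx.\tag{12}$$

Finally, fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$.

**Lemma 4.** *Let $0<\gamma\le\gamma'\le1$ and $\beta>0$, and let $\ell_n$ be as in Theorem 4. There is $c>0$ such that, for all large $n$, some $\mathrm P_0\in\mathcal P(\gamma')$ and $\mathrm P_1\in\mathcal P(\gamma)$ satisfy $\mathrm{TV}_n\le\beta$ and $m(\mathrm P_1)-m(\mathrm P_0)\ge c\ell_n$.*

*Proof.* For $\eta\in(0,1]$, put
$$b=(\eta/n)^{1/(2\gamma+1)},\qquad h=b^{1/(2\gamma'+1)},\qquad d=b^\gamma,\qquad a=h^{\gamma'}.$$
Then $d^2b=d^2a^2h=\eta/n$ and $ad=(\eta/n)^{\rho(\gamma,\gamma')}$. For $i=0,1$, let $\mathrm P_i$ correspond to
$$s_i(x)=a\phi(x/h)+i\,d\phi(x/b),\qquad r_i(x)=s_i(0)s_i(x).$$
For large $n$ these functions are bounded by $\varepsilon$. By (11), $\pi$ is constant under both processes. Since $\phi=1$ on $[-1/2,1/2]$,
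$$|s_0(x)-s_0(0)|\le2|x|^{\gamma'},\qquad|s_1(x)-s_1(0)|\le4|x|^\gamma.$$
The processes thus lie in the required classes. Moreover,
$$s_1-s_0=d\phi(x/b),\qquad r_1-r_0=ad\phi(x/h)+(a+d)d\phi(x/b).$$
By (12), $\mathrm{TV}_n^2\le Cn(d^2b+a^2d^2h)=2C\eta$. By (11),
$$m(\mathrm P_1)-m(\mathrm P_0)=\frac\kappa p\Big(ad+\frac{d^2}2\Big)=\frac\kappa p\Big\{(\eta/n)^{\rho(\gamma,\gamma')}+\frac12(\eta/n)^{2\gamma/(2\gamma+1)}\Big\}.$$

For the term $n^{-2/5}$, use the classical pair $s_i=0$, $r_i(x)=i\,h^2\phi(x/h)$, now with $h=(\eta/n)^{1/5}$. Both processes lie in $\mathcal P(1)$, we have $\mathrm{TV}_n^2\le C\eta$, and the values of $m$ differ by $\kappa h^2/p$.

Choose $\eta$ so small that $\mathrm{TV}_n\le\beta$ for both pairs, and take the pair with the larger separation. □

*Proofs of Theorems 2(b) and 4(b).* We use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). When $\gamma'=\gamma$, we have $\ell_n\ge\epsilon_n$. For the pair in Lemma 4, the two events $\{|T_n-m(\mathrm P_i)|<c\ell_n/2\}$ are disjoint. Hence
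$$\sum_{i=0,1}\mathrm P_i\{|T_n-m(\mathrm P_i)|\ge c\ell_n/2\}\ge1-\beta.$$
Taking $\beta=1/2$ proves Theorem 2(b).

Under $\mathrm P_0$, an honest interval contains both $m(\mathrm P_0)$ and $m(\mathrm P_1)$ with probability at least $1-2\zeta-\beta-o(1)$. Taking $\beta=1/2-\zeta$ proves Theorem 4(b). □

*Proof of Theorem 3.* We superpose infinitely many of the perturbations above and choose them at random. This is the standard route to lower bounds at a fixed distribution; see Györfi et al. (2002, Chapter 3). The additional difficulty here is that each perturbation moves $q$, and so changes the smoothness constraint at every other scale.

*Step 1: construction.* Fix $\eta\in(0,1]$. For integers $n_1<n_2<\cdots$, put
$$b_k=(\eta/n_k)^{1/(2\gamma+1)},\qquad h_k=b_k^{1/(2\gamma+1)},\qquad d_k=b_k^\gamma,\qquad a_k=h_k^\gamma.$$
Then $b_k\le h_k$ and $b_k\le d_k\le a_k$. Let $n_k$ grow so quickly that $a_1\le\varepsilon/4$ and $a_{k+1}\le b_k^{k+1}$. It follows that $b_k\le1/8$ and
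$$d_{k+1}\le a_{k+1}\le d_k/8\le a_k/8.\tag{13}$$
For $\omega\in\{0,1\}^{\mathbb N}$, define
$$s_k(x)=a_k\phi(x/h_k)+\omega_kd_k\phi(x/b_k),\qquad q_k=\sum_{j\le k}s_j(0),$$
$$s=\sum_ks_k,\qquad r=\sum_kq_ks_k.$$
By (13),
$$0\le\sum_{j\ge k}s_j(x)\le4a_kI(|x|\le h_k).\tag{14}$$
Hence $s$ and $r$ are continuous and bounded by $\varepsilon$. Write $\mathrm P_\omega=\mathrm P_{s,r}$, and note that $q=\lim q_k$.

*Step 2: membership in $\mathcal P(\gamma)$.* By (13),
$$|s(x)-s(0)|\le\sum_{k:h_k<2|x|}h_k^\gamma+\sum_{k:b_k<2|x|}b_k^\gamma\le5|x|^\gamma.$$
Next, $r-qs=-\sum_k(q-q_k)s_k$, and $0\le q-q_k\le4a_{k+1}$. The $i$th derivative of the $k$th term is thus bounded by $C_ib_k^{k+1-i}$, where $C_i$ depends only on $\phi$ and $i$. These bounds are summable in $k$, so $\pi$ is infinitely differentiable and can be differentiated term by term.

For $i=2$ the sum of the bounds is at most $8C_2/7$, whatever $\eta$ and $\omega$. Therefore $\mathrm P_\omega\in\mathcal P(\gamma)$. Also $\pi''(0)=0$, because each $s_k$ is constant near $0$.

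*Step 3: changing one coordinate.* With $q_0=0$, we have $2q_ks_k(0)=q_k^2-q_{k-1}^2+s_k(0)^2$. Summing over $k$ and using (11) gives
$$m(\mathrm P_\omega)=m_*+\frac\kappa{2p}\sum_k(a_k+\omega_kd_k)^2.$$
Changing $\omega_k$ from $0$ to $1$ therefore raises $m$ by at least $2z_k$, where
$$z_k=\frac\kappa{2p}a_kd_k=\frac\kappa{2p}(\eta/n_k)^{\rho(\gamma)}.$$
Mark the two values of $\omega_k$ by superscripts. The change adds $d_k$ to $q_j$ for $j\ge k$ and leaves the earlier $q_j$ unchanged. Thus
$$s^1-s^0=d_k\phi(x/b_k),\qquad r^1-r^0=d_k\sum_{j\ge k}s_j^0+q_k^1d_k\phi(x/b_k).$$
By (12) and (14),
$$\mathrm{TV}_{n_k}^2\le Cn_k(d_k^2b_k+d_k^2a_k^2h_k)=2C\eta.$$

*Step 4: randomization.* Define
$$Q_k(\omega)=\mathrm P_\omega\big[(-1)^{\omega_k}\{T_{n_k}-m(\mathrm P_\omega)\}\ge z_k\big].$$
For two sequences that differ only in coordinate $k$, the corresponding events cover the sample space, by Step 3. The two values of $Q_k$ therefore add up to at least $1-\mathrm{TV}_{n_k}$.

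Let the coordinates of $\omega$ be independent fair bits. The conditional density and $m$ are continuous in $\omega$, so $Q_k$ is measurable. We obtain
$$\mathrm E_\omega Q_k\ge\tfrac12-C^*\eta^{1/2}\qquad\text{for all }k,\tag{15}$$
where $C^*$ does not depend on $\eta$.

Take $C^*\eta^{1/2}\le1/4$. Fatou's lemma, applied to $1-Q_k$, gives $\mathrm E_\omega\limsup_kQ_k\ge1/4$. Hence $\limsup_kQ_k(\omega)\ge1/4$ for some $\omega$, which proves (a).

*Step 5: the endpoint.* Since the classes are nested, it suffices to prove (b) for $\gamma=\gamma_*$, where $\rho(\gamma)=2/5$. Suppose that (1) holds under every $\mathrm P_\omega$, for every $\eta$. As $\pi''(0)=0$,
$$n^{2/5}\{T_n-m(\mathrm P_\omega)\}\xrightarrow{d}N(0,\sigma_\omega^2).$$
Here $0<\sigma_\omega\le\bar\sigma$, and $\bar\sigma$ does not depend on $\eta$ or $\omega$, because $g(0)=1/2$ and $Y$ lies in the support of $f_0$.

Let $\Phi$ be the standard normal distribution function. By symmetry of the limit, $Q_k(\omega)\to\Phi\{-\kappa\eta^{2/5}/(2p\sigma_\omega)\}$ for every $\omega$. Dominated convergence and (15) then give
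$$\frac12-C^*\eta^{1/2}\le\Phi\Big(-\frac{\kappa\eta^{2/5}}{2p\bar\sigma}\Big)\le\frac12-c\eta^{2/5}\qquad\text{for all }\eta\in(0,1].$$
This is false for small $\eta$, which proves (b). □

### A.3 Proof of Proposition 1

Let $\widehat M(u)=u+p^{-1}\sum w_t(Y_t-u)_+$. Since $\sum w_tI(Y_t\ge\widehat q)\ge p$ and $\widehat q$ minimizes $\widehat M$,
$$\widehat m=\widehat q+\frac{\sum w_t(Y_t-\widehat q)_+}{\sum w_tI(Y_t\ge\widehat q)}\le\widehat M(\widehat q)\le\widehat M(u)\qquad\text{for all }u.$$

Take $\mathrm P_{s,r}$ with $s(x)=\varepsilon|x|^\gamma$ and $r=0$. By (11), this process lies in $\mathcal P(\gamma)$, with $\pi$ constant and $m=m_*$. Put $\bar s=\sum w_ts(X_t)\in[0,1/2]$ and $W=(\sum w_t^2)^{1/2}$. Choosing $u=\bar s$ and using (10), we get
$$\widehat m-m\le-\frac\kappa{2p}\bar s^2+R,\qquad R=\widehat M(\bar s)-\mathrm E[\widehat M(\bar s)|X_1,\dots,X_n].\tag{16}$$

Condition on the design. The variables $(Y_t-\bar s)_+$ are independent and uniformly bounded. Their variances are bounded away from zero, because $f(y|x)=\kappa$ for $|y|\le1$. Therefore $cW^2\le\mathrm ER^2\le CW^2$ and $\mathrm ER^4\le CW^4$. By Hölder's inequality and $\mathrm ER=0$,
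$$\mathrm E(-R)_+=\tfrac12\mathrm E|R|\ge\tfrac12(\mathrm ER^2)^{3/2}(\mathrm ER^4)^{-1/2}\ge cW.$$
The Paley-Zygmund inequality shows that $R\le-cW$ with conditional probability at least $c$. By (16), $\widehat m-m\le-c(\bar s^2+W)$ on this event.

Finally, let $z=n^{-1/(4\gamma+1)}$. With probability tending to one, at most $2nz$ design points lie in $[-z,z]$. If they carry at least half of the weight, the Cauchy-Schwarz inequality gives $W\ge(8nz)^{-1/2}=8^{-1/2}z^{2\gamma}$. Otherwise $\bar s\ge\varepsilon z^\gamma/2$. In both cases $\bar s^2+W\ge cn^{-2\gamma/(4\gamma+1)}$. □
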